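\documentclass[11pt, a4paper, oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Ex}{Ex}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fr}{\mathfrak r}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fq}{\mathfrak q}
\newcommand{\X}{\mathbb X}

\title[The non-compact Jacobi process at the matrix level]{A factorization of Brownian motion on reductive groups and the non-compact Jacobi process at the matrix level}
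\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Auer, Demni and Gilliers built a non-Hermitian process $J$ from Brownian motion $G$ on $GL(N,\mathbb C)$. They proved that its eigenvalues evolve like those of a Hermitian process $\mathcal I$ attached to Brownian motion on a non-compact Grassmann manifold. We lift this identity to the matrices. From the path of $G$, started at the identity, we construct a Brownian motion on the Grassmann manifold for which $J=L_1\mathcal IL_1^{-1}$, where $L_1$ is conditionally a conformal martingale. Every holomorphic polynomial in finitely many values of $\mathcal I$ is then the conditional expectation of the same polynomial in the values of $J$. The past of $G$ is needed: no Grassmannian Brownian motion of this speed in the filtration of $G$ is a function of the present value of $G$. The factorization extends to connected reductive matrix groups with a compatible isometric involution, up to an explicit gradient drift which vanishes for holomorphic involutions of complex groups. Finally, we compute the large-size limit of $J$ for every rank ratio in $(0,1)$.
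\end{abstract}

\keywords{Brownian motion on reductive groups; non-compact Jacobi process; Flensted-Jensen duality; matrix geometric mean; conformal martingale; free compression.}
\maketitle

\section{Introduction}

\subsection{Truncations of Brownian motion on positive-definite matrices}
Let $G$ solve $dG=G\circ dZ$ in $GL(N,\mathbb C)$, where the entries of $Z$ are independent complex Brownian motions of variance $t$. The process $H:=GG^\star$ is the complex version of the Brownian motion of ellipsoids \cite{NRW}. Writing $\pi_n$ for the upper-left $n\times n$ corner, Auer, Demni and Gilliers \cite{ADG} introduced\footnote{Their noise has variance $t/N$, so that our $J(t)$ is their $J(Nt)$.}
\[
J(t):=\pi_n(H(t))\,\pi_n(H^{-1}(t)),\qquad t\ge0 .
\]
Their main result \cite[Theorem 3.6]{ADG} is that, for $n\le N/2$, the eigenvalues of $J$ form a non-compact Jacobi particle system. By the work of Baudoin, Demni and Wang \cite{BDW}, this system also governs the eigenvalues of
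\[
\mathcal I(t):=(I_n-w(t)^\star w(t))^{-1},
\]
where $w$ is Brownian motion on $U(n,N-n)/(U(n)\times U(N-n))$, realized as a matrix ball. Section 4 of \cite{ADG} asks whether the matrix processes themselves are related. It gives evidence, based on a comparison of metrics, that the coincidence is confined to the spectra.

\subsection{Radial parts and reduction to the complex case}
The spectral coincidence has an analytic explanation. Let $\mathbf G_0$ be a real semisimple group with maximal compact subgroup $\mathbf K$, complexification $\mathbf G$ and compact form $\mathbf U$. Flensted-Jensen \cite{FJ78} identified $\mathbf K\backslash\mathbf G_0/\mathbf K$ with $\mathbf K_{\mathbb C}\backslash\mathbf G/\mathbf U$ in a way that matches the radial parts of the two Laplacians. He then developed the duality for $\mathbf K$-finite functions and general semisimple symmetric spaces \cite{FJ80}. Spectral extensions of the theorem of \cite{ADG} to other groups can therefore be read from known radial parts. On the side of $\mathbf G_0/\mathbf K$, the spectral values of Brownian motion on all bounded symmetric domains were recently treated in \cite{BR}.

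These results concern differential operators and laws of radial processes. They do not construct one Brownian motion from the other, which is the problem solved here.

\subsection{Our contributions}
Let $\mathbf G$ be a closed connected matrix group stable under adjoints. Let $\sigma$ be an involution of $\mathbf G$ which commutes with adjoints and is isometric on the Lie algebra. Our main result, Theorem \ref{Main}, is an adapted factorization
\[
H=LM^{1/2}L^\star,\qquad H\sigma(H)^{-1}=LML^{-1}.
\]
Here $L$ is fixed by $\sigma$, and $M$ is a Brownian motion with an explicit gradient drift on a symmetric space $\X$. We give two constructions. In the first, $L$ solves a linear equation whose noise is independent of $M$. The second uses only the path of $H$.

When $\mathbf G$ is complex and $\sigma$ is holomorphic, the drift vanishes, and every symmetric space of non-compact type occurs as $\X$. In the first construction, $L$ is then a conformal martingale given $M$ (Theorem \ref{Conditional}). For the model of \cite{ADG} started at the identity, this produces a Grassmannian Brownian motion $w$ such that
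\[
\mathbb E\big[F(J(t_1),\dots,J(t_m))\,\big|\,w\big]=F(\mathcal I(t_1),\dots,\mathcal I(t_m))
\]
for every holomorphic polynomial $F$ in the matrix entries (Theorem \ref{Grass}). The spectral identity of \cite{ADG} corresponds to polynomials that are conjugation-invariant in each argument. Over the reals and the quaternions, $J$ is still conjugate to $\mathcal I$, but $w$ acquires the drift $(1-\beta/2)\nabla\log\det\mathcal I$, where $\beta=1,4$.

We also show that the dependence on the past cannot be removed. For complex groups with simple derived algebra and non-flat $\X$, a Brownian motion on $\X$ in the filtration of $G$, with the same speed as $M$, is at no positive time a function of the current value of $G$ (Theorem \ref{NoGo}). This gives a precise form to the obstruction suggested in \cite{ADG}.

The last result is independent of the others. The large-size limit of $J$ is identified in \cite{ADG} when $n/N\to1/2$, and is otherwise described by a differential system for its moments. Theorem \ref{Free} gives its Cauchy transform in parametric form for every ratio in $(0,1)$. It holds with any positive invertible operator in place of the free positive Brownian motion.

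Several tools are borrowed. The deterministic decomposition behind our factorization is Mostow's \cite{Mostow}, and its expression through geometric means is known; see \cite{KL} and the references there. Skew-product decompositions of Brownian motions are classical \cite{PR}. The use of holomorphic functions of Brownian motion on complex groups as martingales follows Gross and Malliavin \cite{GM}. The ingredient which we believe to be new is the choice of the compact part of $L$, encoded in equation \eqref{Gauge} below.

Section 2 contains the setting and two deterministic lemmas. The factorization is proved in Section 3. Section 4 applies it to $J$ and proves the impossibility results. Section 5 treats the large-size limit.

\section{Involutions and geometric means}

Let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, and let $\mathbf G\subset GL(N,\mathbb F)$ be a closed connected subgroup stable under $g\mapsto g^\star$. Its Lie algebra $\fg$ carries the inner product $\langle X,Y\rangle=\operatorname{Re}\tr(XY^\star)$, for which the adjoint of $\ad X$ is $\ad X^\star$. Let $\sigma$ be an involutive automorphism of $\mathbf G$ commuting with $\star$. We assume that its differential, also denoted $\sigma$, is an isometry. We obtain orthogonal decompositions
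\begin{equation}\label{Split}
\fg=\fl\oplus\fq,\qquad \fl=\fk\oplus\fs,\qquad \fq=\fr\oplus\fp,
\end{equation}
where $\sigma=1$ on $\fl$ and $\sigma=-1$ on $\fq$, the elements of $\fk,\fr$ are skew-Hermitian, and those of $\fs,\fp$ are Hermitian.

For such groups, the polar decomposition takes place inside the group, and the unitary elements form a connected subgroup \cite[Proposition 1.2]{Knapp}. In particular, the positive-definite elements of $\mathbf G$ form the manifold $\mathcal P:=\exp(\fs\oplus\fp)$. Let $\mathbf L$ and $\mathbf G_0$ be the identity components of $\{g:\sigma(g)=g\}$ and $\{g:\sigma(g)^{-1}=g^\star\}$. Their Lie algebras are $\fl$ and $\fk\oplus\fp$, and they have the same unitary subgroup $\mathbf K=\exp\fk$. Set
\[
\X:=\exp\fp=\{gg^\star:g\in\mathbf G_0\}\simeq\mathbf G_0/\mathbf K .
\]
We give $\X$ the quotient metric, for which the geodesic $s\mapsto ge^{2sE}g^\star$, $E\in\fp$, has speed $|E|$. Throughout, Brownian motion on a Riemannian manifold has generator $\Delta$, without the factor $1/2$.

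For $\xi\in\fp$, the operator $\ad\xi$ is symmetric, and it exchanges $\fk$ with $\fp$ and $\fs$ with $\fr$. Its even functions preserve the four spaces, and its odd functions exchange them in the same way. We write
\[
C:=\cosh(\ad\xi),\qquad \Sigma:=\sinh(\ad\xi),\qquad T:=\tanh(\ad\xi).
\]
By the singular value decomposition, $\fg$ has an orthonormal basis compatible with \eqref{Split} which consists of vectors commuting with $\xi$ and of pairs
\begin{equation}\label{Pairs}
(E,E')\in(\fk\times\fp)\cup(\fs\times\fr),\qquad [\xi,E]=rE',\quad [\xi,E']=rE,\quad r>0 .
\end{equation}

The geometric mean $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ is the unique positive-definite solution of $XA^{-1}X=B$. Hence it is symmetric in $A,B$ and commutes with inversion and with congruences. It maps $\mathcal P\times\mathcal P$ to $\mathcal P$ and commutes with $\sigma$. Define the smooth map
\[
D(A):=A\#\sigma(A),\qquad A\in\mathcal P .
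\]
Then $D(A)$ is fixed by $\sigma$, so it lies in $\exp\fs$. Moreover, for $l\in\mathbf L$,
\begin{equation}\label{Dprop}
D(lAl^\star)=lD(A)l^\star,\qquad D(\sigma(A)^{-1})=D(A)^{-1},\qquad D(A)=I\iff A\in\X .
\end{equation}

\begin{lemma}\label{Mean}
Let $\xi\in\fp$ and $A_s=e^\xi e^{sE}e^\xi$. If $E\in\fp$, then $D(A_s)=I$. If $E\in\fs$, then $D(A_s)=\exp(sC^{-1}E+O(s^3))$.
\end{lemma}
\begin{proof}
In the first case $A_s\in\X$. In the second, $\sigma(A_s)^{-1}=A_{-s}$, so $X(s):=\log D(A_s)\in\fs$ is odd in $s$ by \eqref{Dprop}. Write $A_s=e^{X(s)/2}Y_se^{X(s)/2}$, with $Y_s\in\X$ and $Y_0=e^{2\xi}$. Differentiating at $0$ and multiplying on both sides by $e^{-\xi}$ gives
\[
E=CX'(0)+e^{-\xi}Y'_0e^{-\xi}.
\]
The last term is tangent to $\X$ at $I$, so it lies in $\fp$. The other two lie in $\fs$. Thus $X'(0)=C^{-1}E$.
\end{proof}

\begin{definition}
For $\xi\in\fp$, we set
\[
\Psi(e^{4\xi}):=\frac{\det(C|_{\fs})}{\det(C|_{\fk})},\qquad \delta(\xi):=-\sum_E\,[E,TE]\in\fp,
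\]
where $E$ runs over an orthonormal basis of $\fl$.
\end{definition}

\begin{lemma}\label{Gradient}
The Riemannian gradient of $\log\Psi$ at $e^{4\xi}\in\X$ is $e^{2\xi}\delta(\xi)e^{2\xi}$.
\end{lemma}
\begin{proof}
Write $\log\cosh r=f(r^2)$, so that $2rf'(r^2)=\tanh r$. The derivative of $\log\det(C|_\fs)=\tr_\fs f((\ad\xi)^2)$ in the direction $X\in\fp$ is
\[
\sum_E\langle[X,E],TE\rangle=-\sum_E\langle X,[E^\star,TE]\rangle,
\]
summed over an orthonormal basis of $\fs$. The same formula holds for $\fk$, where $E^\star=-E$. Hence $\delta$ is the Euclidean gradient of $\xi\mapsto\log\Psi(e^{4\xi})$. This function is $\Ad(\mathbf K)$-invariant. So $[\xi,\delta(\xi)]\in\fk$ is orthogonal to $\fk$, and it vanishes.

The derivative of $\xi\mapsto e^{4\xi}$ in the direction $X$ is $2e^{2\xi}\widetilde Xe^{2\xi}$, where $\widetilde X=\frac{\sinh(2\ad\xi)}{\ad\xi}X$. Since $\delta$ commutes with $\xi$, we have $\langle\delta,X\rangle=\langle\delta/2,\widetilde X\rangle$. The map $\widetilde X\mapsto2e^{2\xi}\widetilde Xe^{2\xi}$ is an isometry from $\fp$ onto the tangent space, and the lemma follows.
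\end{proof}

\section{The factorization of $H=GG^\star$}

Let $Z$ be a Brownian motion in $\fg$ whose orthonormal coordinates have variance $t/2$, and let $(\mathscr F_t)$ be its completed filtration. Let $dG=G\circ dZ$ with $G(0)\in\mathbf G$ deterministic, and put
\[
H:=GG^\star,\qquad W:=H\sigma(H)^{-1}.
\]

\begin{theorem}\label{Main}
There are continuous $(\mathscr F_t)$-adapted processes $L$ in $\mathbf L$ and $M=e^{4\xi}$ in $\X$, with $L(0)=D(H(0))^{1/2}$, such that
\begin{equation}\label{Fact}
H=LM^{1/2}L^\star,\qquad W=LML^{-1},
\end{equation}
and $M$ is an $(\mathscr F_t)$-diffusion with generator $\Delta+\nabla\log\Psi$. They can be chosen to satisfy either one of the following properties.
\begin{itemize}
\item[(a)] There is a Brownian motion $V$ in $\fl$, with coordinates of variance $t/2$ and independent of $M$, such that
\[
dL=L\circ d\eta,\qquad \eta(t)=\int_0^t\cosh(\ad\xi(s))^{-1}\,dV(s).
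\]
\item[(b)] Both $L$ and $M$ are adapted to the filtration of $H$. This filtration is generated by $M$ and a Brownian motion in $\fs$ independent of $M$.
\end{itemize}
\end{theorem}

We first fix some notation for It\^o calculus. For a continuous matrix semimartingale $X$, write $X^+:=X+dX$. For a matrix $A$ of It\^o differentials, write $\Ex(A):=I+A+\frac12A^2$. As usual, a product of two differentials is their bracket and a product of three vanishes. It\^o's product rule and a direct expansion give the exact identities
\begin{equation}\label{Rules}
(XY)^+=X^+Y^+,\qquad \Ex(A)\Ex(B)=\Ex\big(A+B+\tfrac12[A,B]\big).
\end{equation}
The equation $X^+=X\Ex(A)$ is the It\^o form of $dX=X\circ A$. It implies $(X^{-1})^+=\Ex(-A)X^{-1}$. If $X$ is $\mathbf G$-valued, it also implies $\sigma(X)^+=\sigma(X)\Ex(\sigma A)$. The Hermitian and skew-Hermitian parts of $Z$ are independent, so $[dZ,dZ^\star]=0$ and
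\begin{equation}\label{Hplus}
H^+=G\Ex(dZ+dZ^\star)G^\star .
\end{equation}
Finally, suppose that $X^+=\Gamma\Ex(\sum_jE_j\,dh_j)\Gamma^\star$, where $\Gamma$ is continuous and adapted and the $h_j$ are independent Brownian motions of variance $2t$. For smooth $f$, It\^o's formula then reads
\begin{equation}\label{Ito}
df(X)=\sum_jf_j'(0)\,dh_j+\sum_jf_j''(0)\,dt,\qquad f_j(s):=f(\Gamma e^{sE_j}\Gamma^\star).
\end{equation}

\begin{proof}[Proof of Theorem \ref{Main}]
Choose
\[
(\phi(r),\psi(r))=(-\tanh r,\ 1/\cosh r)\ \text{ for (a)},\qquad (\phi(r),\psi(r))=(-\tanh(r/2),\ 0)\ \text{ for (b)}.
\]
In both cases $\phi$ is odd, $\psi$ is even, and
\begin{equation}\label{Gauge}
(1+\phi^2+\psi^2)\sinh r+2\phi\cosh r=0 .
\end{equation}

\emph{Step 1: construction of $L$.} Let $\ell:=D(H)^{1/2}$. By \eqref{Dprop}, $G=\ell e^{\xi_0}u_0$, where $\xi_0\in\fp$ is a smooth function of $H$ and $u_0\in\mathbf G$ is unitary. Let $a_0,b_0,c_0$ be the components in $\fs,\fp,\fk$ of the It\^o integral $2\int\Ad(u_0)\,dZ$. By L\'evy's theorem they are independent Brownian motions with coordinates of variance $2t$. With $C_0=\cosh(\ad\xi_0)$, put
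\[
d\eta_0:=\tfrac12C_0^{-1}\big(da_0+\phi(\ad\xi_0)\,db_0+\psi(\ad\xi_0)\,dc_0\big)\in\fl .
\]
Define $L$ by the linear equation
\[
L^+=\Ex(\ell\,d\eta_0\,\ell^{-1})\,L,\qquad L(0)=\ell(0).
\]
Its solution exists for all times. It stays in $\mathbf L$, being the stochastic exponential of an $\fl$-valued semimartingale.

By \eqref{Hplus}, $H^+=\ell e^{\xi_0}\Ex(da_0+db_0)e^{\xi_0}\ell$. Therefore \eqref{Ito}, \eqref{Dprop} and Lemma \ref{Mean} yield
\[
D(H)^+=\ell\Ex(C_0^{-1}da_0)\,\ell=\ell\Ex(d\eta_0)\Ex(d\eta_0^\star)\,\ell .
\]
For the second equality, the Hermitian part of $d\eta_0$ is $\frac12C_0^{-1}da_0$ and its skew-Hermitian part is driven by $(b_0,c_0)$, so $[d\eta_0,d\eta_0^\star]=0$. It follows that $L^{-1}D(H)(L^\star)^{-1}$ has zero differential. Hence $LL^\star=D(H)$, and $k:=\ell^{-1}L$ lies in $\mathbf K$.

Set $\xi:=\Ad(k^{-1})\xi_0$, $Y:=e^{2\xi}$ and $M:=Y^2$. Then $H=LYL^\star$ and $\sigma(H)=LY^{-1}L^\star$, which gives \eqref{Fact}. Define $da,db,dc$ by applying $\Ad(k^{-1})$ to $da_0,db_0,dc_0$. The processes $a,b,c$ are again independent Brownian motions, and
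\begin{equation}\label{Frame}
H^+=Le^\xi\Ex(da+db)e^\xi L^\star,\qquad L^+=L\Ex(d\eta),\qquad d\eta=\tfrac12C^{-1}(da+dc'),
\end{equation}
where $dc':=\phi(\ad\xi)\,db+\psi(\ad\xi)\,dc$.

\emph{Step 2: the equation for $M$.} Let $x:=L^{-1}H=YL^\star$, so that $M=x\sigma(x)^{-1}$. By \eqref{Frame},
\[
x^+=Y\Ex(A)\Ex(B)L^\star,\qquad A:=-e^{-2\ad\xi}\,d\eta,\qquad B:=e^{-\ad\xi}(da+db).
\]
The components of $A$ and $B$ in $\fl$ and $\fq$ are
\begin{align*}
A_\fl&=-\tfrac12\cosh(2\ad\xi)C^{-1}(da+dc'), & A_\fq&=\Sigma(da+dc'),\\
B_\fl&=C\,da-\Sigma\,db, & B_\fq&=C\,db-\Sigma\,da .
\end{align*}
Applying \eqref{Rules} three times, we get
\[
M^+=Y\Ex(A)\Ex(B)\Ex(-\sigma B)\Ex(-\sigma A)Y=Y\Ex(2\,db'+Q)Y,
\]
where
\[
db':=A_\fq+B_\fq=C\,db+\Sigma\,dc',\qquad Q:=[A_\fl,A_\fq+2B_\fq]+[B_\fl,B_\fq].
\]

The term $Q$ is a quadratic form in $(da,db,dc)$. It therefore equals $2\,dt$ times the sum of the values of this form on any orthonormal basis of $\fs\oplus\fp\oplus\fk$. We use the basis \eqref{Pairs} and put $m:=\cosh(2r)/(2\cosh r)$. Vectors commuting with $\xi$ contribute zero. For a pair $(E,E')\in\fs\times\fr$, the direction $da=E$ contributes
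\[
(m-\cosh r)\sinh r\,[E,E'].
\]
For a pair $(E,E')\in\fk\times\fp$, the directions $db=E'$ and $dc=E$ contribute respectively
\[
-\big\{m\phi\,(\phi\sinh r+2\cosh r)+\sinh r\cosh r\big\}[E,E']\qquad\text{and}\qquad -m\psi^2\sinh r\,[E,E'].
\]
By \eqref{Gauge}, their sum is again $(m-\cosh r)\sinh r\,[E,E']$. Since $(m-\cosh r)\sinh r=-\frac12\tanh r$, we obtain $Q=\delta(\xi)\,dt$. Thus
\begin{equation}\label{MSDE}
M^+=M^{1/2}\Ex\big(2\,db'+\delta(\xi)\,dt\big)M^{1/2}.
\end{equation}

\emph{Step 3: the driving noises.} In case (b), $\cosh r+\phi\sinh r=1$, so $b'=b$. In case (a),
\[
db'=C^{-1}db+T\,dc,\qquad dc'=-T\,db+C^{-1}dc .
\]
The operators $C^{-1}$ and $T$ are symmetric, commute, and satisfy $C^{-2}+T^2=1$. This is therefore an orthogonal transformation of $\fp\oplus\fk$, and $a,b',c'$ are independent $(\mathscr F_t)$-Brownian motions.

In both cases, the curves $s\mapsto Ye^{2sE}Y$, for $E$ in an orthonormal basis of $\fp$, are orthogonal unit-speed geodesics. So \eqref{MSDE}, \eqref{Ito} and Lemma \ref{Gradient} show that $M$ has generator $\Delta+\nabla\log\Psi$. Moreover, \eqref{MSDE} is an autonomous equation with smooth coefficients. Hence $M$ is its unique strong solution and is adapted to $b'$.

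In case (a), $V:=(a+c')/2$ is independent of $b'$, and so of $M$. The equation for $L$ is \eqref{Frame}.

In case (b), $a_0+b_0$ is the martingale part of $\int e^{-\xi_0}\ell^{-1}\,dH\,\ell^{-1}e^{-\xi_0}$, and $c_0$ does not enter $\eta_0$. Hence $L,M,a,b$ are adapted to $H$. The process $M$ is adapted to $b$, so it is independent of $a$. Conversely, from $(M,a)$ we recover $b$ by \eqref{MSDE}, then $L$ by \eqref{Frame}, and then $H$ by \eqref{Fact}.
\end{proof}

\subsection{Complex groups and conditional expectations}
We speak of the \emph{complex case} when $\mathbb F=\mathbb C$, $\fg$ is a complex subalgebra and $\sigma$ is holomorphic. Then $\mathbf G_0$ is a real form of $\mathbf G$. Every symmetric space of non-compact type, with its Killing metric, arises as $\X$ in this way. Indeed, one takes for $\mathbf G$ the adjoint group of the complexified isometry algebra, and for $\sigma$ the holomorphic extension of the Cartan involution.

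In the next statement we assume $H(0)\in\X$, which holds if $G(0)=I$. It can always be arranged by multiplying $G$ on the left by $D(H(0))^{-1/2}$, and this only conjugates $W$ by a constant matrix.

\begin{theorem}\label{Conditional}
In the complex case, $\Psi=1$ and $M$ is a Brownian motion on $\X$. Assume further that $H(0)\in\X$, and use construction {\rm(a)}. Then, for all times $t_1,\dots,t_m$ and every holomorphic polynomial $F$ in the entries of $m$ matrices,
\begin{equation}\label{CondExp}
\mathbb E\big[F(W(t_1),\dots,W(t_m))\,\big|\,(M(t))_{t\ge0}\big]=F(M(t_1),\dots,M(t_m)).
\end{equation}
If $F$ is instead continuous, plurisubharmonic and of polynomial growth, then \eqref{CondExp} holds with $\ge$ in place of equality.
\end{theorem}
\begin{proof}
We have $\fs=i\fk$ and $C$ is complex-linear, so $\Psi=1$.

Write $V=\sum_jV_jE_j$, where $(E_j)$ is an orthonormal basis of $\fs$ and the $V_j$ are independent complex Brownian motions. Since $dV_j\,dV_k=0$, any two entries of $d\eta=\sum_j(C^{-1}E_j)\,dV_j$ have zero bracket. Consequently, in It\^o's sense,
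\[
dL=L\,d\eta,\qquad dL^{-1}=-d\eta\,L^{-1},\qquad L(0)=I .
\]
As $V$ is independent of $M$, we may condition on the whole path of $M$ and regard the coefficients $C^{-1}E_j$ as deterministic. They have norm at most one. By the Burkholder--Davis--Gundy and Gronwall inequalities, the suprema of $|L|$ and $|L^{-1}|$ on compact intervals have moments of all orders, with bounds independent of $M$. The matrices $W(t)$ also have all moments, since $G$ and $\sigma(G)^{-1}$ solve linear equations with constant coefficients. By \eqref{Fact} so do the $M(t)$, and all the variables in \eqref{CondExp} are integrable.

Under the conditional law, consider the vector of matrix entries
\[
X(t):=\big(L(t\wedge t_j)\,M(t_j)\,L(t\wedge t_j)^{-1}\big)_{1\le j\le m}.
\]
It is a martingale with all moments, and $dX_\mu\,dX_\nu=0$ for all indices $\mu,\nu$. It starts at $(M(t_j))_j$ and ends at $(W(t_j))_j$. For smooth $F$, the finite-variation part of $dF(X)$ is
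\[
\sum_{\mu,\nu}\partial_\mu\bar\partial_\nu F(X)\,dX_\mu\,d\overline{X}_\nu .
\]
This vanishes if $F$ is holomorphic and is non-negative if $F$ is plurisubharmonic. Both claims follow when $F$ is smooth and its derivatives have polynomial growth. The continuous plurisubharmonic case follows by mollification and dominated convergence.
\end{proof}

\begin{remark}
Take $\mathbf G=GL(N,\mathbb C)$ and $\sigma(g)=(g^{\mathsf T})^{-1}$. Then $W=H\overline H$ and $\X$ is the cone of real positive-definite matrices. Thus the real Brownian motion of ellipsoids \cite{NRW}, started at $I$ and run at the appropriate speed, is a conditional expectation of $H\overline H$.
\end{remark}

\section{The matrix picture for $J$}

Let $1\le n\le N/2$ and $\beta:=\dim_{\mathbb R}\mathbb F$. We take for $\mathbf G$ the identity component of $GL(N,\mathbb F)$, with
\[
\sigma(g)=SgS,\qquad S:=I_n\oplus(-I_{N-n}).
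\]
Then $L=L_1\oplus L_2$ is block diagonal, $\mathbf G_0$ is the identity component of $U(n,N-n;\mathbb F)$, and $\X$ is the non-compact Grassmann manifold over $\mathbb F$. If $g\in\mathbf G_0$ has blocks $g_{ij}$, the point $gg^\star\in\X$ has matrix-ball coordinate $w=g_{21}g_{11}^{-1}$. We put
\[
\mathcal I:=(I_n-w^\star w)^{-1}=g_{11}g_{11}^\star .
\]
Let $w(t)$ and $\mathcal I(t)$ correspond to $M(t)$, and let $\det\mathcal I$ denote the product of the $n$ eigenvalues of $\mathcal I$. We also consider $R:=H_{11}^{-1/2}H_{12}H_{22}^{-1/2}$. Its adjoint is the ball-valued process discussed in \cite[Section 4.2]{ADG}.

\begin{theorem}\label{Grass}
For either construction of Theorem \ref{Main}, the process $w$ is a diffusion on the Grassmann manifold with generator $\Delta+(1-\beta/2)\nabla\log\det\mathcal I$. Moreover,
\[
J=L_1\,\mathcal I\,L_1^{-1},\qquad R^\star=k_2\,w\,k_1^\star,
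\]
for some adapted unitary processes $k_1,k_2$. If $\mathbb F=\mathbb C$, then $w$ is a Brownian motion. If in addition $H(0)\in\X$ and construction {\rm(a)} is used, then
\[
\mathbb E\big[F(J(t_1),\dots,J(t_m))\,\big|\,(w(t))_{t\ge0}\big]=F(\mathcal I(t_1),\dots,\mathcal I(t_m))
\]
for every holomorphic polynomial $F$. The inequality $\ge$ holds for continuous plurisubharmonic $F$ of polynomial growth.
\end{theorem}
\begin{proof}
Since $S=2(I_n\oplus0)-I_N$, we have $\pi_n(W)=\pi_n(HSH^{-1}S)=2J-I_n$. Since $gSg^\star=S$ on $\mathbf G_0$, we have $\pi_n(M)=2\mathcal I-I_n$. So \eqref{Fact} gives $J=L_1\mathcal IL_1^{-1}$, and Theorem \ref{Conditional} gives the statements on conditional expectations.

Let $Y=M^{1/2}\in\mathbf G_0$. Then $H_{ij}=L_iY_{ij}L_j^\star$, so the matrices $k_i:=H_{ii}^{-1/2}L_iY_{ii}^{1/2}$ are unitary. The identity $YSY=S$ gives $Y_{22}Y_{21}=Y_{21}Y_{11}$. Therefore
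\[
R^\star=k_2Y_{22}^{-1/2}Y_{21}Y_{11}^{-1/2}k_1^\star=k_2Y_{21}Y_{11}^{-1}k_1^\star=k_2wk_1^\star .
\]

It remains to compute $\Psi$. The involution $\iota(X):=SX^\star S$ equals $1$ on $\fs\oplus\fr$ and $-1$ on $\fk\oplus\fp$. By \eqref{Pairs},
\[
2\log\Psi(e^{4\xi})=\tr_\fg\big(\iota\circ\log\cosh(\ad\xi)\big).
\]
The singular value decomposition of the off-diagonal block of $\xi$ provides an orthonormal basis of $\mathbb F^N$ of the following kind. It contains vectors $v_{\pm i}$, $1\le i\le n$, with $\xi v_{\pm i}=\pm r_iv_{\pm i}$, $r_i\ge0$ and $Sv_i=v_{-i}$. Its other vectors satisfy $\xi v=0$ and $Sv=-v$.

For basis vectors $v,v'$, the operator $\ad\xi$ is scalar on $v\mathbb F(v')^\star$, and $\iota$ permutes these spaces. A space contributes to the trace only if $\iota$ preserves it and the scalar is non-zero. This leaves the spaces $v_{\pm i}\mathbb Fv_{\mp i}^\star$. On them the scalar is $\pm2r_i$, and $\iota$ acts as the conjugation of $\mathbb F$, whose trace is $2-\beta$. Hence $\Psi=\prod_i\cosh(2r_i)^{2-\beta}$. The eigenvalues of $\mathcal I=Y_{11}^2$ are $\cosh^2(2r_i)$, so $\Psi=(\det\mathcal I)^{1-\beta/2}$.
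\end{proof}

Taking eigenvalues recovers \cite[Theorem 3.6]{ADG}, which is the case $\beta=2$ of the following statement.

\begin{corollary}
As long as they are distinct and larger than one, the eigenvalues of $J$ satisfy
\[
d\lambda_i=2\sqrt{\lambda_i(\lambda_i-1)}\,dB_i+\Big[\big(\beta(N-2n+1)+2\big)\lambda_i-2+2\beta\sum_{j\ne i}\frac{\lambda_i(\lambda_i-1)}{\lambda_i-\lambda_j}\Big]dt,
\]
where $B_1,\dots,B_n$ are independent standard Brownian motions.
\end{corollary}
\begin{proof}
Write $\lambda_i=\cosh^2x_i$ with $x_i=2r_i$. The radial metric is $2\sum_idx_i^2$. The radial part of $\Delta$ is $\frac12\sum_i\varpi^{-1}\partial_i\,\varpi\,\partial_i$ \cite[Chapter II, \S3]{Helgason}, where
\[
\varpi=\prod_i\sinh^{\beta(N-2n)}(x_i)\,\sinh^{\beta-1}(2x_i)\prod_{i<j}|\cosh^2x_i-\cosh^2x_j|^\beta .
\]
The drift replaces $\varpi$ by $\varpi\Psi$. So $dx_i=dB_i+\frac12\partial_i\log(\varpi\Psi)\,dt$, and It\^o's formula concludes the proof.
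\end{proof}

\subsection{Comparing the curvatures}
The spectrum of $M(t)$ is a function of $H(t)$. We now show that $M(t)$ itself cannot be a function of $H(t)$, or even of $G(t)$, whatever the construction. We return to the setting of Section 3. The hypotheses below cover the complex Grassmann manifolds.

\begin{theorem}\label{NoGo}
In the complex case, assume that $[\fg,\fg]$ is simple and $\X$ is not flat. Let $M$ be any Brownian motion on $\X$, with generator $\Delta$, relative to a filtration in which $Z$ is a Brownian motion. Then there is no $t_0>0$ and no Borel map $\Phi$ such that $M(t_0)=\Phi(G(t_0))$ almost surely.
\end{theorem}
\begin{proof}
On $[\fg,\fg]$, the complex Killing form equals $\gamma\tr(XY)$ for some $\gamma>0$. The centre is orthogonal to $[\fg,\fg]$, so the real Hilbert--Schmidt norm satisfies $\|\ad X\|^2\le2\gamma|X|^2$ on $\fg$. For a left-invariant metric on a unimodular group, with orthonormal basis $(e_i)$, one has \cite[Corollary 7.38]{Besse}
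\[
\Ric(X,X)=-\tfrac12\|\ad X\|^2-\tfrac12\tr_{\mathbb R}\big((\ad X)^2\big)+\tfrac14\sum_{i,j}\langle[e_i,e_j],X\rangle^2 .
\]
Here the last sum equals $\sum_i|[e_i^\star,X]|^2=\|\ad X\|^2$. Thus $\Ric(X,X)\ge-\frac34\|\ad X\|^2\ge-\frac32\gamma|X|^2$. The process $G$ is Brownian motion for the metric $4\langle\cdot,\cdot\rangle$, and for this metric $\Ric\ge-\rho$ with $\rho:=3\gamma/8$.

The Ricci tensor of $\X$ is $-\frac12$ times the Killing form of $\fk\oplus\fp$ \cite[Chapter 7]{Besse}. Since $\X$ is not flat, $\fp\cap[\fg,\fg]$ contains a unit vector. On it the Ricci curvature is $-\gamma/2<-\rho$.

Suppose that $M(t_0)=\Phi(G(t_0))$. Let $\mathsf P_t$ and $\mathsf Q_t$ be the heat semigroups of $\X$ and $\mathbf G$. For $f\in C_c^\infty(\X)$ and $0<t<t_0$, set $v_t:=\mathsf P_{t_0-t}f$ and $u_t:=\mathsf Q_{t_0-t}(f\circ\Phi)$. These functions are smooth in space and time. Both $v_t(M(t))$ and $u_t(G(t))$ are the conditional expectation of $f(M(t_0))$ given the past at time $t$. Comparing the brackets of these martingales gives
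\[
|\nabla u_t|^2(G(t))=|\nabla v_t|^2(M(t)),\qquad 0<t<t_0 .
\]

On a complete manifold with $\Ric\ge-\rho$, the heat semigroup satisfies $|\nabla\mathsf Q_su|^2\le e^{2\rho s}\mathsf Q_s|\nabla u|^2$ for bounded smooth $u$ with bounded gradient \cite[Section 3.2]{BGL}. The analogous estimate on $\X$ bounds $|\nabla v_t|$ uniformly. It then bounds $|\nabla u_t|$ too, because $G(t)$ has full support. For $0<s<t<t_0$ we have $u_s=\mathsf Q_{t-s}u_t$, so the Markov properties of $G$ and $M$ give
\[
|\nabla v_s|^2(M(s))\le e^{2\rho(t-s)}\big(\mathsf P_{t-s}|\nabla v_t|^2\big)(M(s)).
\]
Let $t\uparrow t_0$. Since $M(s)$ has full support, we obtain $|\nabla\mathsf P_\varepsilon f|^2\le e^{2\rho\varepsilon}\mathsf P_\varepsilon|\nabla f|^2$ everywhere on $\X$, for $0<\varepsilon<t_0$. Differentiating at $\varepsilon=0$ and using Bochner's formula yields
\[
|\operatorname{Hess}f|^2+\Ric(\nabla f,\nabla f)\ge-\rho|\nabla f|^2 .
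\]
At a given point, $f$ may have any gradient and zero Hessian. Hence $\Ric\ge-\rho$ on $\X$, a contradiction.
\end{proof}

For smooth functions of $H$ in the Grassmannian case, no assumption on filtrations is needed.

\begin{proposition}
Let $\mathbf G=GL(N,\mathbb C)$ and $\sigma(g)=SgS$. There is no smooth map $\Phi:\mathcal P\to\X$ such that $\Phi(H)$ has the law of the diffusion with generator $\Delta$. In particular, $R^\star$ does not have the law of $w$.
\end{proposition}
\begin{proof}
By \eqref{Hplus} and \eqref{Ito}, $H$ is Brownian motion on $\mathcal P$ for the metric $\tr((H^{-1}dH)^2)$. Suppose that $\Phi$ exists. Comparing the brackets of $f(\Phi(H))$ gives $|\nabla(f\circ\Phi)|=|\nabla f|\circ\Phi$ for all smooth $f$. So $\Phi$ is a Riemannian submersion. By O'Neill's formula \cite[Chapter 9]{Besse}, the curvature of a plane tangent to $\X$ at a point of the image is at least that of its horizontal lift.

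The sectional curvatures of $\mathcal P$ are $-\frac14|[E,E']|^2$, for orthonormal Hermitian $E,E'$. They are at least $-\frac12$, since $\ad E$ has operator norm at most $\sqrt2$. Those of $\X$ are $-|[E,E']|^2$, for orthonormal $E,E'\in\fp$. The two normalized off-diagonal Pauli matrices in the coordinates $1$ and $n+1$ give the value $-2$, a contradiction.
\end{proof}

\section{The large-size limit for every rank ratio}

Let $(\mathcal A,\tau)$ be a tracial $W^\star$-probability space. Let $h\in\mathcal A$ be positive and invertible, and let $P$ be a projection free from $h$, of trace $\kappa\in(0,1)$. Set $j:=PhPh^{-1}P$. Its Cauchy transform in the compressed space is, for large $|\lambda|$,
\[
\mathcal G(\lambda):=\frac1\lambda+\frac1\kappa\sum_{k\ge1}\frac{\tau(j^k)}{\lambda^{k+1}} .
\]
If $G(0)=I$ and $n/N\to\kappa$, the complex matrix $J(t/N)$ converges in moments to $j$, with $h=h_t$ the free positive Brownian motion \cite[Section 5]{ADG}.

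For small $z>0$, let $x$ and $y$ be the small solutions of
\[
\tau\Big(\frac{xh}{1-xh}\Big)=z=\tau\Big(\frac{yh^{-1}}{1-yh^{-1}}\Big).
\]
In terms of Voiculescu's $S$-transform, define
\[
\zeta:=\frac{1+z}{z}\,xy=\frac z{1+z}\,S_h(z)\,S_{h^{-1}}(z).
\]
Both $h_t$ and $h_t^{-1}$ have $S$-transform $e^{-t(1+2z)}$ \cite{Biane}. So for $h=h_t$ we have $\zeta=\frac z{1+z}e^{-2t(1+2z)}$.

\begin{theorem}\label{Free}
For all small $z>0$,
\[
\mathcal G\left(\frac{(z+\kappa)(z+1-\kappa)}{(1+2z)^2}\cdot\frac{(1+\zeta)^2}{\zeta}\right)=\frac{(1+2z)^2\,\zeta}{\kappa\,(1+\zeta)\,\big[z+1-\kappa-(z+\kappa)\zeta\big]} .
\]
The argument of $\mathcal G$ tends to infinity as $z\to0$, so this identity determines all the moments of $j$.
\end{theorem}
\begin{proof}
Let $\mathbf h=\operatorname{diag}(h,h^{-1})$. For $\omega\in M_2(\mathbb C)$ with small inverse, put $\mathsf G=(\mathrm{id}\otimes\tau)(\omega-\mathbf h)^{-1}$. This matrix is the unique small solution of $\omega=\mathsf G^{-1}+\mathsf R(\mathsf G)$, where the coefficients of the matrix-valued $R$-transform $\mathsf R$ are the joint free cumulants of $(h,h^{-1})$ \cite[Chapters 9--10]{MS}. Free compression by $P$ multiplies the cumulants of order $k$ by $\kappa^{k-1}$ \cite[Theorem 14.10]{NS}. So $\operatorname{diag}(PhP,Ph^{-1}P)$ has $R$-transform $\mathsf R(\kappa\,\cdot)$ in the compressed space. Its Cauchy transform therefore equals $\mathsf G/\kappa$ at the point
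\[
\omega':=\omega-(1-\kappa)\mathsf G^{-1}.
\]

We choose $\omega$ so that $\omega'$ is off-diagonal. Put
\[
p:=xy,\qquad m:=1+2z,\qquad \alpha:=z+p(1+z)=z(1+\zeta),\qquad \theta:=(1-p)z(1+z)/\kappa .
\]
Define $c$ by $cpm=\theta-\alpha$. Then
\begin{equation}\label{cid}
\kappa m(1+cp)=(1-p)(1+z)(z+\kappa),\qquad \kappa pm(1+c)=(1-p)z(z+1-\kappa).
\end{equation}
Let $r:=\sqrt{(1+c)(1+cp)}$ and
\[
\omega:=\begin{pmatrix}-cy&r\\ r&-cx\end{pmatrix}.
\]
As $z\to0$, the numbers $x$, $y$ and $1/c$ are positive and of order $z$. Hence $r\to\infty$ while $cx$ and $cy$ stay bounded, and $\omega^{-1}$ is small.

The entries of $\omega-\mathbf h$ commute, and its determinant is $-c(1-xh)(1-yh^{-1})$. The operator
\[
q:=\frac{1-p}{(1-xh)(1-yh^{-1})}=1+\frac{xh}{1-xh}+\frac{yh^{-1}}{1-yh^{-1}}
\]
satisfies $\tau(q)=m$ and $x\tau(hq)=y\tau(h^{-1}q)=\alpha$. Therefore
\[
\mathsf G=\frac1{c(1-p)}\begin{pmatrix}\theta/y&rm\\ rm&\theta/x\end{pmatrix}.
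\]
Multiplying the two identities in \eqref{cid} gives $pr^2m^2-\theta^2=\theta(1-p)(1-\kappa)$. Hence
\[
(1-\kappa)\mathsf G^{-1}=\begin{pmatrix}-cy&cprm/\theta\\ cprm/\theta&-cx\end{pmatrix},\qquad \omega'=\begin{pmatrix}0&u\\ u&0\end{pmatrix},\quad u:=\frac{r\alpha}{\theta}.
\]
The lower-left entry of the inverse of $\omega'-\operatorname{diag}(PhP,Ph^{-1}P)$ is $u(u^2-j)^{-1}$. Thus $\kappa u\,\mathcal G(u^2)=rm/(c(1-p))$. Finally, using \eqref{cid}, $p(1+z)=z\zeta$ and $\kappa(\theta-\alpha)=z[z+1-\kappa-(z+\kappa)\zeta]$, we find
\[
u^2=\frac{(z+\kappa)(z+1-\kappa)(1+\zeta)^2}{m^2\zeta},\qquad
\kappa\,\mathcal G(u^2)=\frac{m\theta}{c(1-p)\alpha}=\frac{m^2\zeta}{(1+\zeta)[z+1-\kappa-(z+\kappa)\zeta]} .\qedhere
\]
\end{proof}

\begin{remark}
For $\kappa=1/2$, the argument of $\mathcal G$ reduces to $(\zeta+\zeta^{-1}+2)/4$. This is the rational map found in \cite{ADG} for $h=h_t$. For the compact free Jacobi process, related parametric descriptions were obtained from the evolution equation in \cite{Demni,Hamdi}. The proof above uses no evolution equation, which is why it applies to every $h$.
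\end{remark}

\end{document}
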